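# A Short Proof of the Tangent Space Perturbation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local principal component analysis (PCA) estimates a tangent space from noisy samples of a manifold. Kaslovsky and Meyer bounded its error explicitly in terms of the scale, the curvature, the noise level and the sample size. We give a short proof of their theorem. The data are split into tangential and normal coordinates, and the tangential noise is counted as signal. The argument then needs only elementary moment computations, Gaussian concentration, McDiarmid's inequality and the Golden–Thompson inequality. It also lowers the leading constant from $2\sqrt2$ to $5/3$, reduces the failure probability, and removes one of the theorem's two conditions.

*Keywords:* tangent space, local PCA, subspace perturbation, curvature, noise.

## 1. Introduction and Overview

### 1.1 Tangent Space Recovery: Motivation and Goals

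The accuracy of local PCA depends on the size of the neighborhood to which it is applied. Noise dominates a small neighborhood and curvature distorts a large one. The Main Result of Kaslovsky and Meyer [7, Theorem 2] expresses this trade-off as one inequality with explicit constants. Our goal is to prove that inequality by a more direct route.

The proof in [7] treats the sample covariance as a perturbation of the covariance of the clean tangential coordinates. After applying Stewart's invariant subspace theorem, it estimates nine matrix norms and both ends of the tangential spectrum. These estimates use matrix Chernoff bounds, concentration of vector means, the extreme singular values of Gaussian matrices, conditional laws of Wishart blocks and chi-square tails. We know of no other proof of the theorem.

Several works treat neighboring problems. Nadler [10] studies finite-sample PCA without curvature, and Tyagi, Vural and Frossard [13] study curved manifolds without noise. Aamari and Levrard [1] and Lim, Oberhauser and Nanda [8] analyze local PCA on more general manifolds, under noise models different from the Gaussian one considered here.

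Our starting point is a one-sided perturbation bound of Cai and Zhang [5, Proposition 1], of which Lyu and Wang [9] gave a short derivation. We prove the form we need in Section 2.2. The probabilistic techniques are also known, and they are credited where they appear. The contribution of this paper is an arrangement in which much of the original analysis becomes unnecessary.

### 1.2 Overview of the Results

Take $N$ samples at scale $r$ from a $d$-dimensional manifold in $\mathbb R^D$, with noise level $\sigma$ and codimension $m=D-d$. Let $P$ and $\widehat P$ project onto the true and estimated tangent spaces. Suppressing probability constants and finite-sample corrections, the bound reads as follows.

**Informal Main Result.**
$$
\|P-\widehat P\|_F\ \lesssim\ \frac1{\sqrt N}\cdot
\frac{K^{(+)}r^3+\sigma\sqrt{dm}\,\big(\sigma+\sqrt\lambda+\sqrt\gamma\big)}
{\lambda-\gamma-\sigma^2(\sqrt d+\sqrt m)} .
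$$
Here $\lambda$ is the tangential variance, $\gamma$ measures the variance due to curvature, and $K^{(+)}$ is the norm of the array of principal curvatures.

Three observations shorten the proof.

1. Noise in the tangent directions does not move a point off the tangent plane. It can stay with the signal, so its interaction with the clean tangential coordinates needs no estimate.
2. The normal noise meets the tangential data only through the projector onto their row space. This projector has norm one and is independent of that noise. We therefore need neither the largest tangential eigenvalue nor an off-diagonal Wishart block.
3. Centering can be handled by linear algebra, with no tail bound for a sample mean.

Section 2 sets up the model and proves the perturbation bound. Section 3 states and proves the main theorem, and Section 4 compares the two proofs. Appendices A and B contain the five short probabilistic lemmas. Appendix C is needed only to cover an apparent misprint in [7].

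## 2. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order.

### 2.1 Geometric Data Model

The model is that of [7]. Fix $d,m\ge1$, $D=d+m$, $r>0$ and $\sigma\ge0$. Let $\kappa=(\kappa_{in})$ be the $m\times d$ matrix of principal curvatures. We observe $N$ independent copies of
$$
x=\begin{pmatrix}\ell+e'\\ c+e''\end{pmatrix},\qquad
c=\tfrac12\,\kappa\,(\ell_1^2,\dots,\ell_d^2)^T .
$$
The vector $\ell$ is uniform in the centered ball of radius $r$ in $\mathbb R^d$, and $(e',e'')\sim\mathcal N(0,\sigma^2I_D)$ is independent of $\ell$. Superscripts in parentheses index the samples, and a bar denotes a sample mean.

The curvature constants of [7] are
$$
K^{(+)}=\|\kappa\|_F,\qquad
\mathcal K=\bigg[\sum_{i,j}\Big((d+1)\sum_n\kappa_{in}\kappa_{jn}-\sum_{n\ne n'}\kappa_{in}\kappa_{jn'}\Big)^2\bigg]^{1/2}.
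$$
We abbreviate
$$
\varepsilon=\frac1{\sqrt N},\qquad \lambda=\frac{r^2}{d+2},\qquad \tau=\lambda+\sigma^2,\qquad
\gamma=\frac{\mathcal Kr^4}{2(d+2)^2(d+4)},\qquad R=\frac{K^{(+)}r^2}{2}.
$$
The uniform law on the ball has moments
$$
\mathbb E\,\ell\ell^T=\lambda I,\qquad
\mathbb E\,\ell_n^2\ell_{n'}^2=\frac{(1+2\cdot\mathbf 1_{n=n'})\,r^4}{(d+2)(d+4)} .
$$
Substitution gives
$$
\mathbb E|\ell|^4=\frac{d\,r^4}{d+4}\le d(d+2)\lambda^2,\qquad \|\operatorname{Cov}(c)\|_F=\gamma. \tag{2.1}
$$
The vector $(\ell_n^2)_n$ has nonnegative entries and length at most $r^2$, so two such vectors are at distance at most $\sqrt2\,r^2$. Hence
$$
|c|\le R,\qquad |c-\mathbb Ec|^2\le2R^2. \tag{2.2}
$$

Let $L,C,E_1,E_2$ be the matrices whose columns are the samples of $\ell,c,e',e''$. For a matrix $M$ with $N$ columns, put $\widetilde M=\varepsilon MH$, where $H=I-\frac1N\mathbf 1\mathbf 1^T$ is the centering projector. The tangential and normal blocks of the data are
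$$
Y=\widetilde L+\widetilde E_1,\qquad Z=\widetilde C+\widetilde E_2,\qquad X=\begin{pmatrix}Y\\ Z\end{pmatrix}.
$$
Thus $XX^T$ is the centered sample covariance. The orthogonal projector onto its top $d$ eigenvectors is $\widehat P$, and $P$ is the projector onto the first $d$ coordinates. Finally, $\Pi$ denotes the orthogonal projector of $\mathbb R^N$ onto the row space of $Y$.

### 2.2 Perturbation of Singular Subspaces

**Theorem 1** (after Cai and Zhang [5]). *Suppose that $YY^T\succeq s^2I_d$ and $\|Z\|\le z<s$. Then $\widehat P$ is uniquely defined, and*
$$
\|P-\widehat P\|_F\le\frac{\sqrt2\,s\,\|Z\Pi\|_F}{s^2-z^2}.
$$

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$. Since $X^TX\succeq Y^TY$, we have $s_d\ge s$. Since $X$ is within distance $z$ of a matrix of rank $d$, we have $s_{d+1}\le z$. So $\widehat P$ is unique.

For $i\le d$, let $(u_i,v_i)\in\mathbb R^d\times\mathbb R^m$ and $w_i\in\mathbb R^N$ be the left and right singular vectors. They satisfy
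$$
s_iv_i=Zw_i,\qquad s_iw_i=Y^Tu_i+Z^Tv_i .
$$
Because $(I-\Pi)Y^T=0$, it follows that
$$
s_iv_i=Z\Pi w_i+s_i^{-1}Z(I-\Pi)Z^Tv_i .
$$
Therefore $|Z\Pi w_i|\ge(s_i-z^2/s_i)|v_i|\ge(s-z^2/s)|v_i|$. Square this and sum over $i$. The $w_i$ are orthonormal, so $\sum_i|Z\Pi w_i|^2\le\|Z\Pi\|_F^2$. To finish, note that
$$
\|P-\widehat P\|_F^2=2d-2\operatorname{tr}(P\widehat P)=2\sum_{i\le d}|v_i|^2 .\qquad\square
$$

### 2.3 Three Classical Inequalities

Let $t\ge0$.

* **Gaussian concentration** [4, Theorem 5.6]. If $F$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+at)\le e^{-t^2/2}$.
* **McDiarmid's inequality** [4, Theorem 6.2]. The same conclusion holds for a function $F$ of independent variables if changing the $k$th variable changes $F$ by at most $2a_k$, where $\sum_ka_k^2\le a^2$.
* **The Golden–Thompson inequality** [3, Section IX.3]. Real symmetric matrices satisfy $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

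## 3. Main Results

### 3.1 The Bound on the Angle

Let $N\ge2$ and fix probability constants $\xi,\xi_\lambda>0$. From now on $t=\sqrt2\,\xi$, so that $e^{-t^2/2}=e^{-\xi^2}$. Put
$$
p_1=2+t,\qquad p_2=1+5\varepsilon\xi_\lambda\sqrt{d+2},\qquad
\theta=\frac{\varepsilon\xi_\lambda\sqrt{8(d+2)}}{1-1/N},\qquad
\Gamma=\gamma+R^2(\varepsilon p_1+\varepsilon^2p_1^2).
$$
With terms collected, the numerator and denominator in [7, Theorem 2] are exactly
$$
\beta=Rr\Big(\tfrac{d+3}{d+2}\,\varepsilon p_1+\varepsilon^2p_1^2\Big)
+\varepsilon\sigma\big(\sqrt{dm}+\tfrac65\xi\big)\Big[\sigma+p_2\sqrt\lambda+\sqrt\Gamma+\varepsilon\sigma(\sqrt m+t)\Big]
$$
and
$$
\begin{aligned}
\delta={}&\lambda\big(1-\tfrac1N\big)^2(1-\theta)-\Gamma\\
&-2\varepsilon\sigma\Big[p_2\sqrt\lambda\,\big(d+\tfrac65\xi\big)+\sqrt\Gamma\,\big(m+\tfrac65\xi\big)\Big]\\
&-\sigma^2\Big[\sqrt d+\sqrt m+\tfrac52\varepsilon\big(D+t\sqrt d+t\sqrt m\big)\Big].
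\end{aligned}
$$
In the notation of [7], $\Gamma=\gamma+\varepsilon\zeta_4=\eta_3^2$. The three lines of $\delta$ are $\lambda-\gamma-\varepsilon(\zeta_3+\zeta_4)$, then $-\varepsilon(\zeta_5+\zeta_6)$, and then $-\sigma^2(\sqrt d+\sqrt m)-\varepsilon\zeta_7$.

**Theorem 2 (Main Result).** *Suppose that $\xi<0.7\sqrt{dm}$ and $\delta>0$. Then*
$$
\|P-\widehat P\|_F\le\frac53\cdot\frac\beta\delta
$$
*with probability at least $1-(d+1)e^{-3\xi_\lambda^2}-5e^{-\xi^2}$.*

In particular, $\|P-\widehat P\|_F\le2\sqrt2\,\beta/\delta$ with probability greater than $1-2de^{-\xi_\lambda^2}-9e^{-\xi^2}$. This is the conclusion of [7, Theorem 2]. Both of our hypotheses are assumed there. We do not need its Condition 2, namely $\beta<\delta/2$, or its further assumptions on $N$ and $\xi_\lambda$.

*Proof.* The hypothesis $\delta>0$ forces $\theta<1$ and $\Gamma<\lambda$. Put
$$
s^2=\tau(1-\theta),\qquad h=\varepsilon\sigma(\sqrt{dm}+t),\qquad \omega=\sigma\big(\sqrt{1+\varepsilon D}+\varepsilon t\big).
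$$
Lemmas A.1–A.3, B.1 and B.2 give, in that order,
$$
\begin{gathered}
YY^T\succeq s^2I,\qquad \|\widetilde C\|^2\le\Gamma,\qquad \|\widetilde E_2\|\le\omega,\qquad
\|\widetilde C\widetilde L^T\|_F\le\varepsilon Rr(1+t),\\
\|\widetilde E_1\widetilde C^T\|_F\le h\|\widetilde C\|,\qquad
\|\widetilde E_2\widetilde C^T\|_F\le h\|\widetilde C\|,\qquad
\|\widetilde E_2\Pi\|_F\le h .
\end{gathered}\tag{3.1}
$$
The first fails with probability at most $(d+1)e^{-3\xi_\lambda^2}$, since $N\theta^2\ge8(d+2)\xi_\lambda^2\ge6(d+3)\xi_\lambda^2$. Each of the others fails with probability at most $e^{-\xi^2}$. The fifth and seventh are needed only in the combination
$$
\|\widetilde E_1\widetilde C^T\|_F+s\|\widetilde E_2\Pi\|_F\le h\big(\|\widetilde C\|+s\big), \tag{3.2}
$$
which by Lemma B.2 also fails with probability at most $e^{-\xi^2}$. So (3.2) and the other five bounds hold together with the stated probability. We work on this event.

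*Step 1: the angle.* Expanding $ZZ^T$ gives
$$
\|Z\|^2\le z^2:=\Gamma+2h\sqrt\Gamma+\omega^2 .
$$
Since $\Pi=Y^T(YY^T)^{-1}Y$ and $\|(YY^T)^{-1}Y\|\le1/s$, we also have
$$
s\|Z\Pi\|_F\le\|\widetilde CY^T\|_F+s\|\widetilde E_2\Pi\|_F\le b:=\varepsilon Rr(1+t)+h\big(\sqrt\Gamma+s\big).
$$
Provided that $z<s$, Theorem 1 yields
$$
\|P-\widehat P\|_F\le\frac{\sqrt2\,b}{s^2-z^2}. \tag{3.3}
$$

*Step 2: the constants.* We have $s\le\sigma+\sqrt\lambda$ and $h\le\frac{5\sqrt2}6\,\varepsilon\sigma(\sqrt{dm}+\frac65\xi)$. Hence $b\le\frac{5\sqrt2}{6}\beta$, that is, $\sqrt2\,b\le\frac53\beta$.

It remains to show that $s^2-z^2\ge\delta$. We may assume $\xi_\lambda^2\ge1/8$, because otherwise the asserted probability is negative. Then $\theta<1$ gives $N>d$. As $t<\sqrt{dm}$, this implies $\varepsilon t\le\sqrt m$. Using also $\Gamma<\lambda$ and $\sqrt{dm}+t\le d+m+\frac{12}5\xi$, we obtain
$$
\begin{aligned}
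s^2-\Gamma&\ge\lambda\big(1-\tfrac1N\big)^2(1-\theta)-\Gamma,\\
2h\sqrt\Gamma&\le2\varepsilon\sigma\Big[\sqrt\lambda\,\big(d+\tfrac65\xi\big)+\sqrt\Gamma\,\big(m+\tfrac65\xi\big)\Big],\\
\omega^2&\le2\sigma^2(1+\varepsilon D+\varepsilon^2t^2)\le\sigma^2\Big[\sqrt d+\sqrt m+2\varepsilon\big(D+t\sqrt m\big)\Big].
\end{aligned}
$$
Comparing these with the three lines of $\delta$ gives $s^2-z^2\ge\delta>0$. $\square$

**Remark.** In [7], $\zeta_3$ is defined and derived as a function of $\xi_\lambda$, and we have followed that definition. It is printed once as $\zeta_3(\xi)$, in the sum defining $\zeta_{\rm denom}$. Appendix C proves the theorem under that reading as well.

### 3.2 The Geometric Uncertainty Principle

By asking that the leading part of $\delta$ be positive at some scale, Kaslovsky and Meyer arrive at the requirement
$$
\mathcal K\sigma^2<\frac{d+4}{2(\sqrt d+\sqrt m)} .
$$
The intermediate bound (3.3) remains useful beyond this range, since its proof requires only $\theta<1$ and $z<s$. Let $N\to\infty$ with the other parameters fixed. Then $b=O(N^{-1/2})$ and
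$$
s^2-z^2\longrightarrow(\lambda+\sigma^2)-(\gamma+\sigma^2)=\lambda-\gamma .
$$
Whenever $\gamma<\lambda$, the error is therefore $O(N^{-1/2})$ in probability, at every noise level. This conclusion concerns the model of Section 2.1, in which points are selected by their clean tangential coordinates. It makes no claim about neighborhoods selected by noisy ambient distances.

## 4. Discussion and Conclusion

The table shows what becomes of each part of the original argument.

| Part of the proof in [7] | Treatment here |
|---|---|
| Stewart's theorem and Condition 2 | The two singular vector equations |
| Smallest tangential eigenvalue | Proved directly, with noise and centering included |
| Largest tangential eigenvalue | Not needed |
| Tangential noise covariance and its linear cross-term | Not needed |
| Off-diagonal Wishart block | Not needed |
| Tail bounds for sample means | Not needed |
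| Extreme singular values of Gaussian matrices | One second moment and Gaussian concentration |
| Curvature and curvature–linear terms | One use of McDiarmid's inequality each |
| Remaining noise cross-terms | One lemma |

Working with the two blocks also avoids a delicate point. The appendix of [7] applies results for independent variables to centered samples, which are dependent because they share a sample mean. Below, independence is used only for uncentered variables.

## Appendix A. Eigenvalue Bounds

### A.1 Tangential Eigenvalues

We use the Laplace transform method of Ahlswede and Winter [2]. A general lower tail bound of this kind is recorded in [12, Fact A.1]. Centering is absorbed by appending a constant coordinate, as one does for the intercept in a regression.

**Lemma A.1.** *For $0<\theta<1$, we have $YY^T\succeq\tau(1-\theta)I$ except with probability at most $(d+1)\exp\big(-N\theta^2/(2(d+3))\big)$.*

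*Proof.* The vector $y=(\ell+e')/\sqrt\tau$ has an orthogonally invariant law and identity covariance. By (2.1),
$$
\tau^2\,\mathbb E|y|^4=\mathbb E|\ell|^4+d(d+2)(2\lambda\sigma^2+\sigma^4)\le d(d+2)\tau^2 .
$$
So the matrix $W=\binom1y\binom1y^T$ satisfies $\mathbb EW=I_{d+1}$ and
$$
\mathbb EW^2=\mathbb E\big[(1+|y|^2)W\big]=\operatorname{diag}\Big(1+d,\ \big(1+\tfrac1d\mathbb E|y|^4\big)I_d\Big)\preceq(d+3)I .
$$
Put $\alpha=\theta/(d+3)$. The inequality $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, gives $\mathbb Ee^{-\alpha W}\preceq e^{-\alpha(1-\theta/2)}I$. Let $S=\sum_kW^{(k)}$. Using Golden–Thompson and independence to remove one summand at a time, we get
$$
\mathbb E\operatorname{tr}e^{-\alpha S}\le(d+1)e^{-N\alpha(1-\theta/2)} .
$$
By Markov's inequality, $S\succeq N(1-\theta)I$ except with probability at most $(d+1)e^{-N\alpha\theta/2}$. When this holds, take any $u\in\mathbb R^d$ and set $v=(-u^T\bar y,\ u)$. Then
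$$
\frac{u^TYY^Tu}{\tau}=\frac1N\sum_k\big(u^T(y^{(k)}-\bar y)\big)^2=\frac{v^TSv}{N}\ge(1-\theta)|u|^2 .\qquad\square
$$

### A.2 Curvature Eigenvalues

The next proof combines a second moment with bounded differences. The same idea underlies the inequality of Shawe-Taylor and Cristianini [11] used in [7].

**Lemma A.2.** *We have $\|\widetilde C\|^2\le\gamma+\varepsilon R^2(2+t)\le\Gamma$ except with probability at most $e^{-\xi^2}$.*

*Proof.* Let $B_k=(c^{(k)}-\mathbb Ec)(c^{(k)}-\mathbb Ec)^T$ and $B=\frac1N\sum_kB_k$. Second moments are smallest about the sample mean, so $\widetilde C\widetilde C^T\preceq B$. By (2.2), $\|B_k\|_F\le2R^2$. Independence and (2.1) give
$$
\mathbb E\|B\|\le\|\mathbb EB\|_F+\big(\mathbb E\|B-\mathbb EB\|_F^2\big)^{1/2}\le\gamma+2\varepsilon R^2 .
$$
Since $0\preceq B_k\preceq2R^2I$, changing one sample changes $\|B\|$ by at most $2R^2/N$. Apply McDiarmid's inequality with $a=\varepsilon R^2$. $\square$

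### A.3 Normal Noise Eigenvalues

**Lemma A.3.** *We have $\|\widetilde E_2\|\le\sigma(\sqrt{1+\varepsilon D}+\varepsilon t)$ except with probability at most $e^{-\xi^2}$.*

*Proof.* Write $E_2=\sigma G$ with $G$ standard Gaussian, so that $\|\widetilde E_2\|\le\sigma\|\varepsilon G\|$. Summing the variances of the entries gives
$$
\mathbb E\|\varepsilon^2GG^T-I\|_F^2=\frac{m(m+1)}N\le\varepsilon^2D^2 .
$$
Hence $\mathbb E\|\varepsilon G\|^2\le1+\varepsilon D$. Apply Gaussian concentration to the $\varepsilon$-Lipschitz function $G\mapsto\|\varepsilon G\|$. $\square$

## Appendix B. Products of Random Matrices

### B.1 The Curvature–Linear Cross-Term

The vector $c$ is an even function of $\ell$. Tyagi, Vural and Frossard [13] point out that this symmetry removes the asymptotic bias of PCA for quadratic embeddings. Here it lets us insert random signs without disturbing the centering.

**Lemma B.1.** *We have $\|\widetilde C\widetilde L^T\|_F\le\varepsilon Rr(1+t)$ except with probability at most $e^{-\xi^2}$.*

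*Proof.* Since $H^2=H$, we can write $\widetilde C\widetilde L^T=\sum_kA_k$ with $A_k=\frac1N(c^{(k)}-\bar c)(\ell^{(k)})^T$. By (2.2),
$$
\sum_k\|A_k\|_F^2\le\frac{r^2}{N^2}\sum_k|c^{(k)}-\bar c|^2\le\frac{r^2}{N^2}\sum_k|c^{(k)}|^2\le(\varepsilon Rr)^2 .
$$
Multiplying the $\ell^{(k)}$ by independent uniform signs preserves their joint law and leaves $C$ unchanged. It therefore suffices to bound $F=\|\sum_k\pm A_k\|_F$ with the $A_k$ fixed. Now $\mathbb EF^2=\sum_k\|A_k\|_F^2$, and flipping the $k$th sign changes $F$ by at most $2\|A_k\|_F$. Apply McDiarmid's inequality with $a=\varepsilon Rr$. $\square$

### B.2 The Noise Cross-Terms

As in [7], we condition on the factor that multiplies the noise.

**Lemma B.2.** *Each of the last three bounds in (3.1) fails with probability at most $e^{-\xi^2}$. The same is true of (3.2).*

*Proof.* Let $G$ be a $q\times N$ standard Gaussian matrix, and let $M$ be a fixed matrix with $N$ rows and rank at most $k$. The function $G\mapsto\|GHM\|_F$ is $\|M\|$-Lipschitz, and its mean square is $q\|HM\|_F^2\le qk\|M\|^2$. Gaussian concentration in its Laplace transform form [4, Theorem 5.5] states that $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2a^2/2}$ for $a$-Lipschitz $F$ and real $u$. Thus, for $u\ge0$,
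$$
\mathbb E\exp\big(u\|GHM\|_F\big)\le\exp\big(u\sqrt{qk}\,\|M\|+\tfrac12u^2\|M\|^2\big). \tag{B.1}
$$
By Markov's inequality, $\|GHM\|_F\le(\sqrt{qk}+t)\|M\|$ except with probability at most $e^{-t^2/2}$.

The matrix $\widetilde C$ is independent of the noise. Its rank is at most $\min(d,m)$, because its columns lie in the range of $\kappa$. The projector $\Pi$ is independent of $E_2$ and has rank at most $d$. In all three cases we may therefore condition on $M$ and take $qk=dm$.

For (3.2), fix $L$, let $F$ be the left side, and put $a=\varepsilon\sigma(\|\widetilde C\|+s)$. Apply (B.1) first to $E_2$ given $E_1$, and then to $E_1$. This gives $\mathbb Ee^{uF}\le\exp(ua\sqrt{dm}+u^2a^2/2)$, and Markov's inequality completes the proof. $\square$

## Appendix C. The Other Reading of $\zeta_3$

Reading $\zeta_3(\xi)$ literally replaces $\xi_\lambda$ by $\xi$ in the definition of $\theta$. We show that the inequality of Theorem 2 then holds with probability at least $1-7e^{-\xi^2}$, which again implies the statement of [7].

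We may assume $\xi\ge1$. Then $\theta<1$ gives $N>d$, and $a=\varepsilon(\sqrt d+t)$ satisfies
$$
2a\le2\varepsilon\xi(\sqrt d+\sqrt2)\le\theta<1 .
$$
The proof in Section 3.1 therefore applies once Lemma A.1 is replaced by the following lemma.

**Lemma C.1.** *If $a\le1$, then $YY^T\succeq\tau(1-2a)I$ except with probability at most $2e^{-\xi^2}$.*

We use the familiar device of comparing with a Gaussian through Jensen's inequality in the radial variable, together with two further published facts.

* **Gordon's bound** [14, Theorem 5.32]. A $d\times N$ standard Gaussian matrix with $d\le N$ has expected smallest singular value at least $\sqrt N-\sqrt d$.
* **Subgaussian norms** [6, Theorem 1]. If a random vector $v\in\mathbb R^d$ satisfies $\mathbb Ee^{u^Tv}\le e^{|u|^2/2}$ for all $u$, then $\mathbb P(|v|^2>d+2\xi\sqrt d+2\xi^2)\le e^{-\xi^2}$.

*Proof.* Let $y$ be as in Lemma A.1, and take an independent $\rho>0$ with $(d+2)\rho^2\sim\chi^2_{d+2}$. The first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform in the unit ball. Hence $\rho\ell\sim\mathcal N(0,\lambda I)$, and $g=(\rho\ell+e')/\sqrt\tau$ is standard Gaussian.

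We claim that $\mathbb Ef(|y|^2)\le\mathbb Ef(|g|^2)$ for every bounded convex $f$ on $[0,\infty)$. Since $\mathbb E\rho^2=1$, Jensen's inequality reduces this to showing that $\mathbb Ef(|x+e'|^2/\tau)$ is a convex function of $|x|^2$. That is clear if $\sigma=0$. Otherwise $|x+e'|^2\sim\sigma^2\chi^2_{d+2J}$, where $J$ is Poisson with mean $|x|^2/(2\sigma^2)$. The second derivative of the expectation with respect to this mean is
$$
\mathbb E\big[f(U+V+V')-f(U+V)-f(U+V')+f(U)\big]\ge0,
$$
where $U=|x+e'|^2/\tau$, and $V,V'$ are further independent variables with law $\sigma^2\chi^2_2/\tau$. This proves the claim.

The function $\Phi(S)=\exp(-t\sqrt{\lambda_{\min}(S)})$ is bounded and convex on positive semidefinite matrices. Both $y$ and $g$ have a uniform direction independent of their length. Apply the claim to one length at a time, and then use Gordon's bound and the Laplace transform form of Gaussian concentration:
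$$
\mathbb E\,\Phi\Big(\sum_ky^{(k)}y^{(k)T}\Big)\le\mathbb E\,\Phi\Big(\sum_kg^{(k)}g^{(k)T}\Big)\le e^{-t(\sqrt N-\sqrt d)+t^2/2}.
$$
By Markov's inequality, $\frac1N\sum_ky^{(k)}y^{(k)T}\succeq(1-a)^2I$ except with probability at most $e^{-\xi^2}$.

Finally, $\ell$ is symmetric and $\mathbb E\rho^{2j}\ge1$ for every integer $j\ge0$. Comparing power series gives $\mathbb Ee^{u^T\ell}\le\mathbb Ee^{\rho u^T\ell}=e^{\lambda|u|^2/2}$. The subgaussian norm bound thus applies to $v=\sqrt N\,\bar y$, and $|\bar y|\le a$ except with probability at most $e^{-\xi^2}$. When both estimates hold,
$$
\tau^{-1}YY^T=\frac1N\sum_ky^{(k)}y^{(k)T}-\bar y\bar y^T\succeq\big((1-a)^2-a^2\big)I=(1-2a)I .\qquad\square
$$
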